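# Local SimRank Queries below the Bandit Bound: Nearly Tight Complexity in Terms of Sampling Cost and Gaps

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

SimTab answers top-k and thresholding SimRank queries without an index by treating nodes as bandit arms. Its cost is governed by the bandit hardness $H$ and by the cost of sampling all arms once. We determine the complexity of both queries in these terms, up to polylogarithmic factors, for a constant decay factor and adjacency-list access. Let $\theta$ be the expected number of edges scanned by one all-arms sample, without SimTab's cap of $n$ per step, and let $\Delta$ be the smallest gap. On every directed graph we answer both queries, with high probability and apart from writing the output, in time

$$\tilde O\Big(\min\Big\{H,\ \frac{\theta}{\Delta},\ (\theta^2H)^{1/3}+\frac{\sqrt\theta}{\Delta}\Big\}\Big).$$

For every feasible triple $(\theta,H,\Delta)$ we prove a matching unconditional worst-case lower bound, even for $k=1$. Our estimator also answers single-source queries with additive error $\varepsilon$ in time $\tilde O(\theta/\varepsilon)$, instead of $\tilde O(\theta/\varepsilon^2)$. On undirected graphs it takes $\tilde O(n/\varepsilon^{2/3})$ time, which is optimal up to polylogarithmic factors for $K/n\le\varepsilon\le1/K$, where $K$ is a constant. The main tool is a local estimator of the first-meeting correction whose errors do not amplify through the SimRank recursion.

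## 1. INTRODUCTION

Let $G=(V,E)$ be a simple directed graph with $n$ nodes and $m$ edges. Write $I(x)$ and $O(x)$ for the in- and out-neighbors of $x$. For a fixed $c\in(0,1)$, SimRank [2] is defined by $s(u,u)=1$ and

$$s(u,v)=\frac{c}{|I(u)||I(v)|}\sum_{x\in I(u)}\sum_{y\in I(v)}s(x,y)\qquad(u\ne v), \tag{1}$$

with value 0 if either set is empty. We study the two queries of Liu, Zou, Ge and Wei [1]. Both have a query node $u$, a tolerance $\varepsilon_{min}\in(0,1]$ and a failure probability $\delta$, and both range over $V\setminus\{u\}$.

**Definition 1 (Top-k Query).** *Let $s_1\ge\dots\ge s_{n-1}$ be the scores $s(u,v)$, and let $1\le k\le n-2$. Return $k$ nodes, each of score at least $s_k-\varepsilon_{min}$.*

**Definition 2 (Thresholding Query).** *Given $\tau\in[0,1]$, return a set that contains all nodes of score at least $\tau+\varepsilon_{min}$ and none of score at most $\tau-\varepsilon_{min}$.*

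For a top-k query, fix a true top-k set. The *raw gap* of $v$ is $s(u,v)-s_{k+1}$ if $v$ is in this set, and $s_k-s(u,v)$ otherwise. For a thresholding query it is $|s(u,v)-\tau|$. The *gap* $\Delta_v$ is the larger of the raw gap and $\varepsilon_{min}$. Put $H=\sum_v\Delta_v^{-2}$ and $\Delta=\min_v\Delta_v$.

**Motivations.** SimTab [1] can sample one arm in constant expected time, or all arms in expected time $O(\theta)$. Its bound is $\tilde O(\min\{H,\theta/\varepsilon_{min}^2\})$. The case for its efficiency is that $\theta$ is often far below $n$, and that $H$ is the sample complexity of the corresponding bandit problem.

However, a bandit lower bound does not apply to an algorithm that can read the graph. Work spent on sampling all arms could instead be spent on reducing the variance of every later sample. The obstacle is the rule that only the first meeting of two walks counts. To our knowledge, all earlier index-free methods with an error guarantee pay at least $1/\varepsilon^2$ in their bounds. We ask what the two queries really cost, given $\theta$ and the gaps.

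**Contributions.** Define

$$\Psi(\theta,H,\Delta)=\min\Big\{H,\ \frac\theta\Delta,\ (\theta^2H)^{1/3}+\frac{\sqrt\theta}\Delta\Big\},$$

with $\theta$ as in Section 2.2. All results assume a constant $c$ and adjacency-list access.

1. Thresholding queries take $\tilde O(\Psi)$ time and top-k queries take $\tilde O(k+\Psi)$ time, with probability $1-\delta$ (Theorems 2 and 3). The algorithms use no index and do not know $\theta$, $H$ or $\Delta$.
2. For all $\theta\ge1$, $\Delta\le1$ and $H\ge\Delta^{-2}$, instances with these parameter bounds, up to constant factors, require $\Omega(\Psi)$ graph accesses in the worst case (Theorem 5).
3. On Eulerian graphs, including undirected ones, with a known degree bound $D$, one can replace $\Psi$ by $(D^2H)^{1/3}$ (Theorem 4). The resulting single-source bound $\tilde O(n/\varepsilon^{2/3})$ is nearly optimal on undirected graphs for $K/n\le\varepsilon\le1/K$ (Theorem 6).

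To compare with [1], write $\min\{H,\theta/\Delta^2\}=M\theta$. Then $\Psi\le2\theta\sqrt M$. So where the bandit approach needs the work of $M$ all-arms samples, the work of about $\sqrt M$ suffices. SimTab caps each step of an all-arms sample at cost $n$. Our bounds also hold for this capped cost as long as they are below $n$ by a polylogarithmic factor (Lemma 5).

**Table 1: Index-free running times, omitting logarithmic factors and output size.**

| Query | Graphs | Earlier bounds | This paper |
|---|---|---|---|
| Top-k, thresholding | directed | $\min\{H,\theta/\varepsilon_{min}^2\}$ [1] | $\Psi$ |
| Single-source | directed | $\theta/\varepsilon^2$ [1], $m+1/\varepsilon^2$ [9] | $\theta/\varepsilon$ |
| Single-source | undirected | $n/\varepsilon^2$ [6], $m+1/\varepsilon^2$ [9] | $n/\varepsilon^{2/3}$ |
| Single-pair | undirected, known degree bound $D$ | $1/\varepsilon^2$ [3] | $(D/\varepsilon)^{2/3}$ |

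Optimality here is worst-case for each parameter triple, not instance by instance. When $\theta$ is close to $m$, a method that reads the whole graph [9] can be faster. All proofs are in the Appendix.

## 2. PRELIMINARIES

The nodes are $1,\dots,n$. One *access* returns an in-degree, an out-degree, or one entry of an in- or out-neighbor list. Arithmetic on reals and drawing uniform or geometric variables take unit time. Constants may depend on $c$. The notation $\tilde O$ hides factors polylogarithmic in $n$, $1/\delta$ and the inverse error.

### 2.1 SimRank with Random Walks

Let $P(x,y)=1/|I(x)|$ for $y\in I(x)$. A $\sqrt c$-walk moves according to $\sqrt cP$ and otherwise stops. It is at $w$ after $l$ steps from $x$ with probability $h_l(x,w)=c^{l/2}P^l(x,w)$. The score $s(u,v)$ is the probability that independent walks from $u$ and $v$ meet at the same step [5]. Splitting at the last meeting gives [4, 5]

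$$s(u,v)=\sum_{l\ge0}\sum_wh_l(u,w)\,h_l(v,w)\,d_\infty(w), \tag{2}$$

where $d_\infty(w)\in[1-c,1]$ is the probability that two walks from $w$ never meet again.

### 2.2 The Cost of Sampling All Arms

The all-arms sample of [1] draws a walk from $u$, which stops at some $w$ after $l$ steps. With probability $d_\infty(w)$ it then grows sets $X_0=\{w\},X_1,\dots,X_l$ with $\Pr[x\in X_j]=h_j(x,w)$. Producing $X_{j+1}$ scans the out-edges of $X_j$. Up to constant factors, the expected cost is

$$\theta=\theta(u)=1+\sum_{l\ge1}\sum_{j<l}\sum_{w,x}h_l(u,w)\,h_j(x,w)\,|O(x)|. \tag{3}$$

### 2.3 The Layered Chain

Given $\varepsilon\in(0,1]$, choose $L=O(\log(2/\varepsilon))$ with $c^L\le\varepsilon/2$, and put $\ell=L+1$. A *state* is a pair $(i,x)$ with *level* $i\in\{0,\dots,L\}$. We identify a node $v$ with $(0,v)$. The matrix $Q$ moves $(i,x)$ to $(i+1,y)$ with probability $\sqrt cP(x,y)$. Higher levels are called *deeper*.

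**Table 2: Notation for the layered chain.**

| Notation | Meaning |
|---|---|
| $g_a(z)$ | probability that a walk from state $a$ visits $z$; $g_a(a)=1$ |
| $\Gamma=(I-Q)^{-1}$ | $(\Gamma\phi)(x)=\langle g_x,\phi\rangle$ |
| $f_a$ | $\Gamma g_a$ |
| $\deg(y)$ | number of arcs into $y$: $\lvert O(x)\rvert$ if $y=(i,x)$ with $i\ge1$, else 0 |
| $\deg(U)$, $\mathrm{vol}(\phi)$ | $\sum_{y\in U}\deg(y)$, $\ \sum_y\deg(y)\phi(y)$ |
| $d(w)$ | probability that two walks from $w$ share no other state |

Products of functions are pointwise. Let $s_L(u,v)$ be the probability of meeting by level $L$, so $|s-s_L|\le\varepsilon/2$. The last-meeting decomposition gives

$$s_L(u,v)=\langle g_v,g_ud\rangle,\qquad \sum_zg_w(z)^2d(z)=1. \tag{4}$$

Summing level by level gives

$$\sum_zg_a(z)\le\ell,\quad f_a\le\ell,\quad\sum_{z\ne a}g_a(z)^2\le\frac c{1-c},\quad\sum_yg_a(y)g_y(z)\le\ell\,g_a(z). \tag{5}$$

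The last inequality implies $\sum_wg_u(w)f_w\le\ell f_u$. Together with (3), this yields

$$\mathrm{vol}(f_u)\le\theta,\qquad\sum_wg_u(w)\,\mathrm{vol}(f_w)\le\ell\theta. \tag{6}$$

**Backward push [10].** Given a function $\phi$ and a set $U$ of states, $\mathrm{Push}(\phi,U)$ solves $b=\phi+Q(1_Ub)$ from the deepest level up. It takes $\tilde O(|\mathrm{supp}\,\phi|+|U|+\deg(U))$ time. Since $(I-Q)(1_Ub)=\phi-1_{U^c}b$, we have

$$\Gamma\phi=1_Ub+\Gamma(1_{U^c}b),\qquad|b|\le\Gamma|\phi|. \tag{7}$$

## 3. TOP-K QUERIES

### 3.1 Algorithm Overview

We first solve a batch problem: estimate $s(u,v)$ within $\varepsilon$ for all $v$ in a set $C$ of $N$ nodes. For a parameter $r$, we spend $\tilde O(\theta/r)$ time to expose all states with $f_u\ge r$. Afterwards one arm sample has standard deviation $\tilde O(r)$, so $\tilde O(r^2/\varepsilon^2)$ samples per arm suffice. Balancing the two costs produces the cube root.

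This plan needs both $g_u$ and $d$ to comparable accuracy. Each $d(w)$ depends on the values of $d$ at all deeper states. We repeat the exposure from every state $w$ that $u$ is likely to visit, at the coarser scale $r/g_u(w)$. By (6), all these exposures together still cost $\tilde O(\theta/r)$.

### 3.2 Two Local Primitives

$\mathrm{Explore}(a,\rho)$ draws $\tilde O(1+1/\rho)$ walks from $a$ and computes their visit frequencies $\tilde g$. It then runs Push on $\tilde g$, placing a state $y$ in $U$ exactly when $b(y)\ge\rho/(4\ell)$. It returns $U$.

**Lemma 1.** *Except with an inverse-polynomial probability of our choice, $\{f_a\ge\rho\}\subseteq U\subseteq\{f_a\ge\rho/(8\ell)\}$. In that case the running time, $|U|$ and $\deg(U)$ are all $\tilde O(1+(1+\mathrm{vol}(f_a))/\rho)$.*

$\mathrm{Spread}(a,U,R)$ estimates $g_a$ level by level, starting from $\hat g(a)=1$. An arc $(x,y)$ has mass $\alpha=\hat g(x)Q(x,y)$. If $y\in U$ or $\alpha\ge1/R$, the arc delivers $\alpha$ to $y$. Otherwise it independently delivers $1/R$ with probability $R\alpha$, and nothing otherwise. The value $\hat g(y)$ is the total delivered to $y$.

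**Lemma 2.** *For $R\ge1$, Spread takes $\tilde O(R+|U|+\deg(U))$ expected time. Its output satisfies $\hat g\ge0$, $\mathbb E\hat g=g_a$, and, for every fixed $\phi$,*

$$\mathbb E\langle\hat g-g_a,\phi\rangle^2\le\sum_{y\notin U}\min\Big\{\frac{g_a(y)}R,\frac{\deg(y)}{R^2}\Big\}(\Gamma\phi)(y)^2. \tag{8}$$

*If $f_a<\rho$ outside $U$ and $R\ge\ell^2/\rho$, then for all $x\notin U$ and all $z$,*

$$\mathbb E(\Gamma\hat g)(x)^2\le2\rho^2,\qquad\mathrm{Var}\,\hat g(z)\le\ell\rho/R. \tag{9}$$

### 3.3 The Batch Estimator

Let $B=1+(1-c)^{-1/2}$, and let $K_0$ be a sufficiently large constant.

**Algorithm 1: Estimate$(u,C,\varepsilon,r)$**, for $0<r\le1$.

Set $J=\lceil K_0\ell^2r^2/\varepsilon^2\rceil$ and $R=\lceil\ell^2/r+K_0\ell^3r/\varepsilon^2\rceil$.

1. Let $p$ be the visit frequencies of $\tilde O(1/r)$ walks from $u$. Call $w$ *heavy* if $p(w)\ge4r$, and *light* otherwise. Compute $U=\mathrm{Explore}(u,r)$. For each heavy $w$, set $\rho_w=r/p(w)$ and compute $U_w=\mathrm{Explore}(w,\rho_w)$.
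2. If $J>1$, draw $J$ walks from each $v\in C$, and let $\mu(w)$ be the total number of visits to $w$. If $J=1$, let $\mu=0$.
3. Process the heavy states, deepest first. For each such $w$, set $R_w=\mu(w)+\lceil3B^2\ell^2/\rho_w\rceil$. Draw independent $\hat g_1,\hat g_2$ from $\mathrm{Spread}(w,U_w,R_w)$ and set
$$\hat d(w)=1-\sum_{z\ne w}\hat g_1(z)\hat g_2(z)\hat d(z).$$
For light $z$, $\hat d(z)$ is the fraction of $1+\mu(z)$ fresh walk pairs from $z$ that do not meet again. It is computed when first needed and then stored.
4. Draw $\hat g=\mathrm{Spread}(u,U,R)$ and compute $b=\mathrm{Push}(\hat g\hat d,U)$.
5. Set $\hat s(v)=1_U(v)b(v)$. If $J>1$, add the average of $\sum_{y\in\text{walk}\setminus U}b(y)$ over $J$ fresh walks from $v$.

The output is sparse: unlisted nodes have estimate 0. If $J=1$, the set $C$ is never enumerated.

The recursion in Step 3 looks unstable, since its expected coefficients can sum to $c/(1-c)$, which exceeds 1 for $c>1/2$. The next lemma shows that its errors cancel. Define the total error $e=\hat d-d$ and the *fresh noise*

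$$\xi(w)=\begin{cases}e(w),&w\text{ light},\\ \sum_zg_w(z)^2e(z),&w\text{ heavy}.\end{cases}$$

**Lemma 3.** *Let $a,a'$ be states on the same level, possibly equal. There are coefficients $0\le\omega(z)\le g_a(z)g_{a'}(z)$, depending only on $a,a'$ and the set of heavy states, such that*

$$\sum_zg_a(z)g_{a'}(z)e(z)=\sum_z\omega(z)\xi(z),$$

*where both sums range over states strictly deeper than $a$.*

Thus each state contributes its noise once, with a weight no larger than the probability of meeting there.

**Lemma 4.** *For each $v\in C$, Algorithm 1 has $|\hat s(v)-s(u,v)|\le\varepsilon$ with probability at least 0.95. With probability at least 0.9 it runs in time $\tilde O(\theta/r+r/\varepsilon^2+Nr^2/\varepsilon^2)$. The last term is absent if $J=1$.*

Running the algorithm for all scales $r$ in parallel removes the need to know $\theta$.

**Theorem 1.** *Let $C\subseteq V\setminus\{u\}$ have $N\ge1$ nodes, with logarithmic-time membership tests and retrieval by rank. With probability $1-\delta$, all scores $s(u,v)$, $v\in C$, can be estimated within $\varepsilon$ in time $\tilde O(\Psi(\theta,N/\varepsilon^2,\varepsilon))$. In particular, a single-source query takes $\tilde O(\theta/\varepsilon)$ time.*

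### 3.4 Top-k Identification

We combine Theorem 1 with the usual accept/reject scheme [18, 19].

**Algorithm 2: Top-k.** Start with $C=V\setminus\{u\}$. For $\varepsilon=\frac12,\frac14,\dots$, do the following.

1. Let $k'$ be $k$ minus the number of accepted nodes. If $k'=0$, stop. If $k'=|C|$, accept $C$ and stop.
2. Estimate all scores in $C$ within $\varepsilon$, replacing negative estimates by 0.
3. If $2\varepsilon\le\varepsilon_{min}$, accept the $k'$ best estimates and stop.
4. Let $\alpha$ and $\beta$ be the $k'$-th and $(k'+1)$-th largest estimates. Accept $v$ if $\hat s(v)>\beta+2\varepsilon$, and reject it if $\hat s(v)<\alpha-2\varepsilon$. Remove both kinds from $C$.

**Theorem 2.** *With probability $1-\delta$, Algorithm 2 answers the top-k query in time $\tilde O(k+\Psi(\theta,H,\Delta))$.*

## 4. THRESHOLDING QUERIES

We use the same rounds with a different rule. Accept $v$ if $\hat s(v)>\tau+\varepsilon$, and reject it if $\hat s(v)<\tau-\varepsilon$. Stop when $C$ is empty. In the first round with $2\varepsilon\le\varepsilon_{min}$, accept exactly the remaining nodes with $\hat s(v)>\tau$ and stop.

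**Theorem 3.** *With probability $1-\delta$, this algorithm answers the thresholding query in time $\tilde O(\Psi(\theta,H,\Delta))$.*

SimTab scans all nodes whenever that is cheaper than scanning the out-edges of $X_j$. Its all-arms sample therefore has the capped cost $\theta'=1+\mathbb E\sum_{j<l}\min\{n,\sum_{x\in X_j}|O(x)|\}=O(\theta)$.

**Lemma 5.** *Theorems 1–3 hold with $\theta'$ in place of $\theta$, provided the resulting value of $\Psi$ is at most $n$ divided by a suitable polylogarithmic factor.*

**Eulerian graphs.** Suppose $|I(x)|=|O(x)|$ for all $x$, as in undirected graphs. Then $\sum_x|O(x)|P^j(x,w)=|O(w)|$, and (3) becomes

$$\theta(u)=O\Big(1+\sum_{l\ge1}\sum_wh_l(u,w)|O(w)|\Big).$$

So $\theta(v)=O(D)$ for every $v$ if degrees are at most $D$. We can then afford to explore from the candidates as well, which removes the term $\sqrt\theta/\Delta$.

**Theorem 4.** *On Eulerian graphs with a known degree bound $D\ge1$, the batch problem takes $\tilde O((D^2N/\varepsilon^2)^{1/3})$ time, and both queries take $\tilde O((D^2H)^{1/3})$ time, plus $\tilde O(k)$ for top-k. Each bound holds with probability $1-\delta$. In particular, single-pair queries take $\tilde O((D/\varepsilon)^{2/3})$ time and single-source queries take $\tilde O(n/\varepsilon^{2/3})$ time.*

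## 5. LOWER BOUNDS

The following bounds count accesses only, so they hold regardless of computation time.

**Theorem 5.** *There is a constant $K$ such that the following holds for all $\theta\ge1$, $\Delta\in(0,1]$, $H\ge\Delta^{-2}$ and $\varepsilon_{min}\le\Delta/K$. Consider the top-1 queries on directed graphs with $\theta(u)\le K\theta$, hardness at most $KH$, and all raw gaps at least $\Delta/K$. Any algorithm that answers each of them with probability 2/3 makes $\Omega(\Psi(\theta,H,\Delta))$ accesses in the worst case. The same holds for thresholding queries, even when the answer has at most two nodes.*

**Theorem 6.** *There is a constant $K$ such that, for $K/n\le\varepsilon\le1/K$, answering single-source queries on $n$-node undirected graphs with error $\varepsilon$ and success probability 2/3 requires $\Omega(n/\varepsilon^{2/3})$ accesses in the worst case.*

## 6. RELATED WORK

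### 6.1 SimRank Algorithms

The closest work is SimTab [1], which introduced the two sampling operations and the bandit formulation. ProbeSim [6] supplied the backward traversal. PRSim [7] has a sublinear average bound on power-law graphs, still quadratic in $1/\varepsilon$. The equations (4) for the correction come from linearization [4], and SLING [5] gave their probabilistic meaning. SimPush [8] restricts the correction to frequently visited nodes. ExactSim [9] allocates correction samples according to visit probabilities and computes the first steps deterministically. We borrow both ideas. The new parts are the nested estimator of Step 3, its cost bound through (6), and the cancellation in Lemma 3.

### 6.2 Local Estimation of Walk Probabilities

Combining backward push [10] with walks is standard [11], and randomized rounding of pushes appears in [7, 12]. For single-source Personalized PageRank, Wei, Wen and Yang [13] use pilot walks to set push thresholds inversely proportional to the scores. They obtain $\tilde O(\sqrt m/\varepsilon)$ time, and $\tilde O(\sqrt D/\varepsilon)$ on undirected graphs. Our choice of $\rho_w$ and the term $\sqrt\theta/\Delta$ follow that idea. The exponent $2/3$ appears for effective resistance in [14], with a matching lower bound in [15]. None of these quantities has a first-meeting constraint. Hiding information in degree-preserving edge swaps is a standard lower-bound technique for PageRank [16, 17].

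## 7. CONCLUSIONS

Up to polylogarithmic factors and output size, $\Psi(\theta,H,\Delta)$ is the worst-case complexity of index-free top-k and thresholding SimRank queries with the given sampling cost and gaps. We have not optimized the logarithmic factors or evaluated the algorithms experimentally. We proved the Eulerian bound tight only for single-source queries in the range of Theorem 6.

## 9. APPENDIX

### 9.1 Proofs for the Estimator

We use one consequence of Minkowski's inequality repeatedly. Suppose $\mathbb E\psi(z)^2\le B^2$ for all $z$, and $\phi\ge0$ is independent of $\psi$. Conditioning on $\phi$ gives

$$\mathbb E\big(\Gamma(\phi|\psi|)\big)(x)^2\le B^2\,\mathbb E(\Gamma\phi)(x)^2. \tag{10}$$

**Proof of Lemma 1.** For each $y$, $(\Gamma\tilde g)(y)$ is an average of independent variables in $[0,\ell]$ with mean $f_a(y)$. By Chernoff's bound and a union bound, $\tilde O(1+1/\rho)$ walks give

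$$|\Gamma\tilde g-f_a|\le f_a/2+\rho/(16\ell)$$

at all states. If $y\notin U$, then (7) and (5) give $(\Gamma\tilde g)(y)\le\rho/4$, so $f_a(y)<\rho$. If $y\in U$, then $(\Gamma\tilde g)(y)\ge\rho/(4\ell)$, so $f_a(y)\ge\rho/(8\ell)$. Hence $\deg(U)\le8\ell\,\mathrm{vol}(f_a)/\rho$. Every state processed lies on a sampled walk or has an arc into $U$, which bounds $|U|$ and the time. ∎

**Proof of Lemma 2.** Each delivery has conditional mean $\alpha$, so $\mathbb E\hat g=g_a$. Arcs into $U$ are handled by reading out-neighbor lists. All arcs leaving a state $x$ have the same mass. We enumerate them if this mass is at least $1/R$, and otherwise select them by geometric skips, ignoring those that enter $U$. This takes $\tilde O(1+R\hat g(x))$ expected time for each $x$ with $\hat g(x)>0$. Summing and using (5) gives the time bound.

Let $\zeta_{xy}$ be the rounding error on arc $(x,y)$, and let $\zeta(y)=\sum_x\zeta_{xy}$. As row vectors, $\hat g=1_a+\hat gQ+\zeta$. Therefore $\langle\hat g-g_a,\phi\rangle=\langle\zeta,\Gamma\phi\rangle$. The $\zeta_{xy}$ are martingale differences and vanish for $y\in U$. Their second moments are at most $\min\{g_a(x)Q(x,y)/R,\,1/R^2\}$. Summing over $x$ proves (8).

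Take $\phi=g_x$ in (8). By (5),

$$\mathrm{Var}\,(\Gamma\hat g)(x)\le\frac\ell R\sum_yg_a(y)f_x(y)=\frac\ell R\sum_zg_x(z)\sum_yg_a(y)g_y(z)\le\frac{\ell^2f_a(x)}R.$$

For $x\notin U$ this is at most $\rho^2$, and the mean is $f_a(x)<\rho$. This proves the first part of (9).

For the second part, we may assume $g_a(z)>0$. For $y\notin U$ we have $g_y(z)g_a(z)\le f_a(y)<\rho$. Taking $\phi=1_z$ gives

$$\mathrm{Var}\,\hat g(z)\le\frac1R\cdot\frac\rho{g_a(z)}\sum_yg_a(y)g_y(z)\le\frac{\ell\rho}R.\qquad∎$$

**Proof of Lemma 3.** Fix the function $e$ and draw independent walks from $a$ and $a'$. Consider their common states below the starting level. The left side is the expected sum of $e$ over these states.

Before the first heavy common state, all common states are light, and $e=\xi$ on them. Suppose the first heavy common state is $w$. By the Markov property, the expected sum from $w$ onward is $\sum_zg_w(z)^2e(z)=\xi(w)$. So the identity holds with $\omega(z)$ equal to the probability that $z$ is a common state not preceded by a heavy one. ∎

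**Proof of Lemma 4.** With probability 0.99, all Explore calls satisfy Lemma 1 and $|p-g_u|\le g_u/2+r$ everywhere. Condition on such an outcome of Step 1. Then

$$p(w)/2\le g_u(w)\le\tfrac52p(w)\ \text{ for heavy }w,\qquad g_u(w)\le10r\ \text{ for light }w.$$

For the analysis, regard $\hat d$ as computed at every state, deepest first. Lazy evaluation does not change its distribution.

*Noise.* Condition also on Step 2. For heavy $w$, write $\psi$ for $\hat d$ restricted to states deeper than $w$. By (4),

$$-\xi(w)=\langle\hat g_1-g_w,\,g_w\psi\rangle+\langle\hat g_2-g_w,\,\hat g_1\psi\rangle. \tag{11}$$

For both heavy and light $w$, $\xi(w)$ thus has mean zero given the randomness of all earlier states. Hence the $\xi(w)$ are pairwise orthogonal.

We show by induction from the deepest level that $\mathbb E\xi(w)^2\le1$ and $\mathbb E\hat d(w)^2\le B^2$. For light $w$, we have $\hat d(w)\in[0,1]$ and $\mathbb E\xi(w)^2\le1/(1+\mu(w))$.

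For heavy $w$, the two terms in (11) are orthogonal. Bound the first using (8), (10) and $f_w<\rho_w$ outside $U_w$. Bound the second using (8), (10) and (9). Since $\rho_w\le1/4$, the result is

$$\mathbb E\xi(w)^2\le\frac{\ell B^2\rho_w^2}{R_w}+\frac{2\ell B^2\rho_w^2}{R_w}\le1.$$

Lemma 3 with $a=a'=w$ gives $e(w)=\xi(w)-\sum_{z\ne w}\omega(z)\xi(z)$, where $\omega(z)\le g_w(z)^2\le1$. By orthogonality and (5), $\mathbb Ee(w)^2\le1+c/(1-c)$. Hence $\mathbb E\hat d(w)^2\le B^2$, completing the induction.

In both cases we have also shown

$$g_u(w)^2\,\mathbb E\xi(w)^2\le\frac{K_1\ell r^2}{1+\mu(w)},\qquad K_1=\max\{100,19B^2\}. \tag{12}$$

*Error.* Now include Step 2 in the expectation. Write $\hat s(v)-s_L(u,v)=E_1+E_2+E_3$, where

$$E_1=\hat s(v)-\langle g_v,\hat g\hat d\rangle,\qquad E_2=\langle\hat g-g_u,\,g_v\hat d\rangle,\qquad E_3=\langle g_v,g_ue\rangle.$$

By (7), if $J>1$ then $E_1$ is the sampling error of Step 5. If $J=1$, it equals $-\sum_{y\notin U}g_v(y)b(y)$. In both cases Cauchy–Schwarz, followed by (7), (10) and (9), gives

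$$\mathbb EE_1^2\le\frac\ell J\sum_{y\notin U}g_v(y)\,\mathbb Eb(y)^2\le\frac{2B^2\ell^2r^2}J.$$

Since $\hat g$ and $\hat d$ are independent, Minkowski's inequality and (9) give $\mathbb EE_2^2\le B^2\ell^3r/R$.

For $E_3$, we have

$$g_v(w)\,\mathbb E\frac1{1+\mu(w)}\le\frac1J.$$

This is trivial if $J=1$. Otherwise $\mu(w)$ dominates a $\mathrm{Bin}(J,g_v(w))$ variable, and $\mathbb E[1/(1+\mathrm{Bin}(J,q))]\le1/(Jq)$. Lemma 3, orthogonality and (12) now give

$$\mathbb EE_3^2\le\sum_wg_v(w)^2\,\mathbb E\frac{K_1\ell r^2}{1+\mu(w)}\le\frac{K_1\ell^2r^2}J.$$

For large $K_0$ the total mean squared error is at most $\varepsilon^2/100$. So the error exceeds $\varepsilon/2$ with probability at most 0.04. Adding the truncation error and the failure probability of Step 1 proves the accuracy claim.

*Time.* There are at most $\ell/r$ heavy states, and $1/\rho_w\le2g_u(w)/r$. By Lemma 1 and (6), Step 1 takes $\tilde O(\theta/r)$ time. The same bound holds for the total size and degree of all explored sets.

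If $J>1$, then Steps 2 and 5 and the sum $\sum_w\mu(w)$ cost $\tilde O(NJ)=\tilde O(Nr^2/\varepsilon^2)$. By Lemma 2, all Spread calls take $\tilde O(\theta/r+R+\sum_w\mu(w))$ expected time. A light state $z$ is evaluated only if it occurs in the output of a Spread call, and then costs $\tilde O(1+\mu(z))$ once. Push is within the same bounds. Markov's inequality finishes the proof. ∎

**Proof of Theorem 1.** Let $r_0=\varepsilon/(\sqrt{K_0}\,\ell)$. Consider Algorithm 1 for every power of two $r\in[r_0/(2n),1]$, together with plain Monte Carlo, which reaches the same accuracy in $\tilde O(N/\varepsilon^2)$ time.

For each option, start $O(\log(n\ell/\delta))$ independent runs, and interleave all runs. Stop when half the runs of some option have finished, and return their coordinatewise median. With probability $1-\delta/2$, for every option and every $v$, fewer than a quarter of all its runs are inaccurate. The median is then accurate, whichever runs finish first.

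By Lemma 4, with probability $1-\delta/2$ half the runs of the best option finish within its time bound. For $r\in[r_0/2,r_0]$ we have $J=1$, and this bound is $\tilde O(\theta/\varepsilon)$. Next put

$$r^*=\min\{(\theta\varepsilon^2/N)^{1/3},\ \sqrt\theta\,\varepsilon\}\ge\varepsilon/n.$$

If $r^*\le1$, a scale within a factor 2 of $r^*$ gives $\tilde O((\theta^2N/\varepsilon^2)^{1/3}+\sqrt\theta/\varepsilon)$. If $r^*>1$, then $N/\varepsilon^2<\theta$, and Monte Carlo already meets that bound. ∎

### 9.2 Proofs for the Queries

**Proof of Theorems 2 and 3.** Divide $\delta$ among the $O(\log(2/\varepsilon_{min}))$ rounds, and assume all calls to Theorem 1 succeed.

For top-k, let $V^*$ be the fixed true set. We claim that, before the final step, all accepted nodes lie in $V^*$ and all rejected nodes lie outside it. Assume this at the start of a round. Let $a\ge s_k$ be the least score in $C\cap V^*$, and $a'\le s_{k+1}$ the greatest score in $C\setminus V^*$. Then $|\alpha-a|\le\varepsilon$ and $|\beta-a'|\le\varepsilon$.

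A newly accepted node has score above $a'$, and a newly rejected node has score below $a$. This proves the claim. The same inequalities show that every node with raw gap above $4\varepsilon$ is removed. In Step 3, each chosen node has score at least $\alpha-\varepsilon\ge s_k-\varepsilon_{min}$. So the answer is correct.

For thresholding, each decision before the last round is correct, and nodes with raw gap above $2\varepsilon$ are removed. Errors in the last round are smaller than $\varepsilon_{min}$.

In either algorithm, every node of $C$ in a round with error $\varepsilon$ has $\Delta_v\le8\varepsilon$. Hence $|C|/\varepsilon^2\le64H$ and $1/\varepsilon\le8/\Delta$. By Theorem 1, the round costs $\tilde O(\Psi(\theta,H,\Delta))$.

It remains to avoid enumerating $V$. Store $C$ in a balanced search tree, either directly or through its complement. Unlisted nodes have estimate 0. They never pass an acceptance inequality, and they are all kept or all rejected. So $C$ can be updated in time nearly linear in the sparse output. Completing a top-k answer costs $\tilde O(k)$. ∎

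**Proof of Lemma 5.** The parameter $\theta$ was used only to bound the degrees of the explored sets.

Start an all-arms sample at state $a$, and let $Y_a$ be the states it collects when traversing back to level 1. Take $Y_a=\emptyset$ if the walk passes level $L$. With $\eta=(1-\sqrt c)(1-c)$, we have $\Pr[y\in Y_a]\ge\eta f_a(y)$ on levels $1,\dots,L$. Put $\theta_a=\mathbb E\min\{n,\deg(Y_a)\}$. Conditioning on the state visited at a given level shows that $\sum_wg_u(w)\theta_w\le\theta'$, where $w$ ranges over that level.

Let $A=\{f_a\ge\rho\}$, and suppose $\rho\ge2\theta_a/(\eta n)$. If $\deg(A)>n$, choose $A'\subseteq A$ with $n<\deg(A')\le2n$. Then

$$\eta\rho n<\mathbb E\deg(Y_a\cap A')\le2\theta_a,$$

a contradiction. So $\deg(A)\le n$, and therefore $\eta\rho\deg(A)\le\mathbb E\deg(Y_a\cap A)\le\theta_a$.

We apply this with $\rho=r/(8\ell)$ for $u$, and with $\rho=\rho_w/(8\ell)\ge r/(16\ell g_u(w))$ for heavy $w$. The supposition holds whenever $\theta'/r\le\eta n/(32\ell)$. In that case the explored sets have total degree $\tilde O(\theta'/r)$. The best option in Theorem 1 is either Monte Carlo or has $\theta'/r=\tilde O(\Psi)$, so the condition is met. ∎

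**Proof of Theorem 4.** Choose $\Lambda=O(D)$ with $\theta(v)\le\Lambda$ for all $v$. Change Algorithm 1 in two ways:

- Set $R=\lceil\ell^2\Lambda/r\rceil$.
- If $J>1$, add $\mathrm{Explore}(v,\Lambda/J)$ to $U$ for every $v\in C$.

The second change costs $\tilde O(NJ)$. Outside $U$ we now have $f_v\le\ell\Lambda/J$; for $J=1$ this follows from (5). Only the bound on $E_2$ changes. The second alternative in (8), together with (10) and (6), gives

$$\mathbb EE_2^2\le\frac{B^2}{R^2}\sum_{y\notin U}\deg(y)f_v(y)^2\le\frac{B^2\ell\Lambda^2}{JR^2}\le\frac{B^2r^2}J.$$

So Lemma 4 holds with time $\tilde O(\Lambda/r+Nr^2/\varepsilon^2)$. Repeat the proof of Theorem 1 with $r^*=(\Lambda\varepsilon^2/N)^{1/3}$, and then the proof of Theorems 2 and 3. ∎

### 9.3 Proofs of the Lower Bounds

We first prove two standard facts about reading bits.

**Lemma 6.** *There is a constant $\kappa>0$ with the following property. Let $0\le k_0<k_1\le M$ satisfy $(k_1-k_0)^2\le4(1+\min\{k_0,M-k_1\})$. Suppose a test reads at most $\kappa M$ bits of an $M$-bit string. Then its acceptance probabilities on uniformly random strings of weights $k_0$ and $k_1$ differ by at most 1/4.*

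**Proof.** By symmetry, reading new positions amounts to drawing bits without replacement. Suppose instead that each bit is revealed independently with probability $\eta\le1/2$. For weight $k$, the numbers of revealed ones and zeros are independent, with laws $\mathrm{Bin}(k,\eta)$ and $\mathrm{Bin}(M-k,\eta)$. Shuffling the revealed bits simulates at least $\eta M/2$ draws, except with probability $e^{-\eta M/8}$.

By unimodality, adding one trial to $\mathrm{Bin}(j,\eta)$ changes its law in total variation by $\eta$ times its largest atom. This is $O(\sqrt{\eta/(1+j)})$. So the two revealed experiments differ by $O(\sqrt\eta)$. A small constant $\eta$ proves the claim for all large $M$. Decreasing $\kappa$ makes $\kappa M<1$ for the remaining $M$. ∎

**Lemma 7.** *Consider $N\ge50$ rows of $t^2$ bits. One row has weight $(t^2+t)/2$ and all others have weight $(t^2-t)/2$. Finding the exceptional row with probability 2/3 requires $\Omega(Nt^2)$ reads.*

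**Proof.** Suppose $T$ reads suffice. Run the algorithm, with this budget, on independent uniformly random rows of the smaller weight. At least 25 rows receive at most $2T/N$ reads in expectation. Fewer than 20 rows are output with probability above 1/20. Fix a row $j$ that is rarely read and rarely output in this sense.

Place an unknown string in row $j$ and draw the other rows as before. Accept if the algorithm outputs $j$ or attempts more than $40T/N$ reads of that row. The acceptance probability is at most 1/10 for the smaller weight and at least 2/3 for the larger. Lemma 6 gives $40T/N>\kappa t^2$. ∎

A *switch* from $(a,b)$ to $(v,v')$ has edges $a\to v$, $b\to v'$ if its bit is 1, and $a\to v'$, $b\to v$ if its bit is 0. These edges occupy fixed positions in the adjacency lists. Degrees do not depend on the bits, and each access depends on at most one bit.

**Proof of Theorem 5.** Put $\theta_0=\min\{\theta,H\}$ and

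$$A=\min\{H,\theta/\Delta,(\theta^2H)^{1/3}\}=\min\{\theta_0/\Delta,(\theta_0^2H)^{1/3}\}\ge\theta_0.$$

We prove the bound $\Omega(A)$ in all cases, and $\Omega(\sqrt\theta/\Delta)$ when $\theta\le\Delta^{-2}$. This suffices, because $\Psi\le A+\sqrt\theta/\Delta$. Indeed, if $\theta>\Delta^{-2}$, then either $\sqrt\theta/\Delta<\theta\le A$ or $A=H\ge\Psi$.

*First family.* Set

$$q=\lceil A/\theta_0\rceil,\qquad t=\lceil\theta_0/(A\Delta)\rceil,\qquad N=50\lceil A^3\Delta^2/\theta_0^2\rceil.$$

Each quantity being rounded is at least 1. Hence $Nt^2=\Theta(A)$ and $qt=\Theta(1/\Delta)$.

Let $I(u)=\{y\}$, and let $I(y)$ consist of $w$ and $q-1$ other nodes. For $i\le t^2$, create $a_i,a_i'$, each with the single in-neighbor $w$, and $b_i,b_i'$ with no in-neighbors. For $j\le N$, create $v_j$ and $v_j'$. Add all edges $a_i'\to v_j$ and $b_i'\to v_j'$. Bit $i$ of row $j$ in Lemma 7 controls a switch from $(a_i,b_i)$ to $(v_j,v_j')$.

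A walk from $u$ can meet another walk only at $w$, after two steps. So

$$s(u,v_j)=\frac{c^2}q\Big(\frac34\pm\frac1{4t}\Big),\qquad s(u,v_j')=\frac{c^2}q\Big(\frac14\mp\frac1{4t}\Big),$$

with the upper signs exactly for the exceptional row. The other $O(t^2+q)$ nodes have score 0.

Both the top-1 query and the threshold $\tau=3c^2/(4q)$ identify the exceptional row. All raw gaps are $\Omega(1/(qt))=\Omega(\Delta)$, and those of the zero-score nodes are $\Omega(1/q)$. The hardness is therefore

$$O\big(Nq^2t^2+(t^2+q)q^2\big)=O(A^3/\theta_0^2)=O(H).$$

Equation (3) gives $\theta(u)=O(1+Nt^2/q)=O(\theta)$. Lemma 7 now gives the bound $\Omega(A)$.

*Second family.* Suppose $\theta\le\Delta^{-2}$. Set $t=\lceil\sqrt\theta\rceil$ and $M=4t\lceil1/\Delta\rceil\ge4t^2$. Let $I(u)=\{u',y\}$, $I(v)=\{y,y_1\}$ and $I(v')=\{y,y_1'\}$. Add paths $w\to y_2\to y_1$ and $w'\to y_2'\to y_1'$.

Let $I(u')$ consist of $x_1,\dots,x_M$ and $t^2+t$ further nodes whose only in-neighbor is $w'$. Bit $i$ of an $M$-bit string controls a switch from $(w,b_i)$ to $(x_i,x_i')$. There are no other edges. The string has weight $h\in\{t^2,t^2+2t\}$. With $M'=M+t^2+t$,

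$$s(u,v)=\frac c4+\frac{c^3h}{4M'},\qquad s(u,v')=\frac c4+\frac{c^3(t^2+t)}{4M'}.$$

The other $O(M)$ nodes have score 0. Both the top-1 query and the threshold $c/4+c^3(t^2+t/2)/(4M')$ determine $h$. The two small raw gaps are $\Theta(t/M)=\Theta(\Delta)$, so the hardness is $O(\Delta^{-2}+M)=O(H)$.

A walk from $u$ reaches $\{w,w'\}$ with probability $O(t^2/M)$, and traversing back from there costs $O(M)$. From any other endpoint it costs $O(1)$. Hence $\theta(u)=O(t^2)=O(\theta)$. Lemma 6 gives the bound $\Omega(M)=\Omega(\sqrt\theta/\Delta)$.

Finally, choose $K$ to dominate the constants in both families and to make every raw gap larger than $\Delta/K$. ∎

**Proof of Theorem 6.** Let $\gamma\ge2$ be a large integer constant. Take an instance of Lemma 7 with $N$ a multiple of $t^2$, and group its rows into blocks of $t^2$ rows.

*Construction.* Create paths $u-y-w$ and $u'-y'-w'$. Each block has nodes $a_i,b_i$ for $i\le t^2$, nodes $v_j,v_j'$ for its rows, and $\gamma t^2$ neutral nodes. Join each $a_i$ to $w$ and each $b_i$ to $w'$. Join each neutral node to all $a_i$ and $b_i$ of its block. Bit $i$ of row $j$ controls an undirected switch from $(a_i,b_i)$ to $(v_j,v_j')$.

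Write this bit as $\sigma_{ji}=\pm1$. Its row average $\bar\sigma_j$ is $1/t$ for the exceptional row and $-1/t$ otherwise. Each $a_i$ and $b_i$ has degree $D'=1+(\gamma+1)t^2$, and no block node has larger degree.

*Walk probabilities.* Let $p_l=P^l(u,\cdot)$. By reversibility, dividing $p_l$ by the degrees gives a function $\varphi_l$ with $\varphi_{l+1}=P\varphi_l$. At $w$ and $w'$ it is at most $1/N$. Its maximum over block nodes starts at 0 and grows by at most $1/(ND')$ per step. Hence $p_l\le l/N$ on block nodes.

Put $Z=1/(1-c)$ and $F_l=\sum_{i\ge l}c^iP^{i-l}(d_\infty p_i)$. Then $0\le F_l\le Z$, and $F_0=s(u,\cdot)$ by (2). Moreover,

$$F_l=c^ld_\infty p_l+PF_{l+1},$$

and the first term is at most $Z/N$ on block nodes.

*Score differences.* Let $\iota$ be the automorphism that swaps primed with unprimed nodes, swaps $a_i$ with $b_i$, and fixes neutral nodes. Put $F_l^-=F_l-F_l\circ\iota$ and $X=\sup_{l,j}|F_l^-(v_j)|\le Z$. Applying the recursion at $v_j$ and then at each $a_i$ gives

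$$\Big|F_l^-(v_j)-\frac{\bar\sigma_j}{D'}F_{l+2}^-(w)\Big|\le\frac{2Z}N+\frac X\gamma. \tag{13}$$

Here the neutral nodes contribute 0, and row nodes make up at most a $1/\gamma$ fraction of the neighbors of $a_i$. It follows that $X\le2Z/(tD')+4Z/N$. So the right side of (13) is at most $4Z/N+2Z/(\gamma tD')$.

The term $i=2$ in the definition of $F_2$ gives $F_2(w)\ge c^2(1-c)/2$. A walk starting on one of the two paths reaches the other within $i$ steps with probability at most $i/D'$. Splitting the meeting node among the two paths and the blocks, we get

$$F_2(w')\le\sum_ic^i\Big(\frac{2i}{D'}+\frac iN\Big)\le Z^2\Big(\frac2\gamma+\frac1N\Big).$$

For large $\gamma$ and $N$, therefore, $F_2^-(w)\ge\lambda:=c^2(1-c)/4$.

Take $\gamma\ge8Z/\lambda$ and $N\ge16ZtD'/\lambda$. By (13) with $l=0$, the difference $s(u,v_j)-s(u,v_j')$ has the sign of $\bar\sigma_j$ and magnitude at least $\lambda/(2tD')=\Omega(t^{-3})$.

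For $K/n\le\varepsilon\le1/K$ with $K$ large, we can choose $t=\Theta(\varepsilon^{-1/3})$ so that this magnitude exceeds $2\varepsilon$, and $N=\Theta(n)$ satisfying the conditions above. Pad the graph to $n$ nodes with isolated nodes. A single-source answer then identifies the exceptional row. By Lemma 7, this requires $\Omega(Nt^2)=\Omega(n/\varepsilon^{2/3})$ accesses. ∎
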